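\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Kbh}{\widehat{\boldsymbol{K}}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Multivariate Hypergeometric Estimation with Aggregated Observations: The Dominance Threshold Holds Exactly for the Exponents Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we ask whether the known sample-size threshold for aggregated observations to improve a Bayes estimator of multivariate hypergeometric parameters is peculiar to squared error. When the errors in the subgroup totals are penalized by their $p$-th absolute powers, the threshold is shown to be valid for all populations if and only if $p=2$ or $p=3$. When the penalty is applied cell by cell, only $p=2$ remains. The positive result follows from a moment inequality for exchangeable events, which covers a whole class of losses between the square and the cube.
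\end{abstract}

\section{Introduction}
Suppose that $L$ individuals drawn without replacement from a population of size $K$ are classified by subgroup and category, and that $L'$ further individuals are classified by subgroup only. Hamura (2022b) compared the two Bayes estimators, under the symmetric multinomial prior, that do and do not use the second sample. He showed that the former dominates the latter under squared error loss if
\begin{align}
2L+L'\ge K, \label{threshold}
\end{align}
and that this condition is necessary when the number of subgroups divides $K$. Related results for Poisson and multinomial models are in Hamura (2021, 2022a).

Condition (\ref{threshold}) involves neither the number of subgroups nor the number of categories. It reflects the fact that a hypergeometric variance increases with the sample size until half of the population has been drawn and then decreases symmetrically. The symmetry is shared by every absolute central moment. It is therefore natural to ask, in the spirit of Brown (1975) and Hwang (1985), for which other losses (\ref{threshold}) ensures dominance.

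The standard comparisons for sampling without replacement do not answer this question. Hoeffding (1963) compared it with sampling with replacement. The martingales of Serfling (1974) and Bardenet and Maillard (2015) compare two sample sizes $k<l$, but only after rescaling: they bound the $p$-th absolute central moment of the sum of $k$ draws by $\{(K-k)/(K-l)\}^p$ times that of $l$ draws. Dominance requires the constant $1$, and it requires it for biased errors as well.

In this note, we prove that (\ref{threshold}) remains the threshold when the subgroup totals are judged by any member of a class of losses containing $x^2$ and $|x|^3$. We also prove that it is insufficient for every other power $|x|^p$, including those with $2<p<3$. For $p>3$ it fails because of the skewness of small subgroups, and for $p<3$, $p\ne2$, because counts lie on a lattice. The main tool is the inequality
\[
E|S_k-ES_k|^3\le E|S_l-ES_l|^3,\qquad k<l,
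\]
for the partial sums of any $k+l$ exchangeable indicators, which to our knowledge is new. Its proof uses the classical convex ordering of weighted means of exchangeable variables (see Marshall and Proschan (1965)). Even functions with a convex second derivative, and with them the exponent $3$, are familiar from the inequalities of Eaton (1970) and Pinelis (1994) for independent random signs.

\section{The Problem}
We use the model and notation of Hamura (2022b). There are $m\ge2$ subgroups with $n\ge1$ categories each. The cell counts $\K=(K_{i,j})$ are unknown nonnegative integers with known sum $K$, and a dot in a subscript denotes summation. Let $L,L'\ge1$ and $L+L'\le K$. We observe the cell counts $\X=(X_{i,j})$ of a simple random sample of size $L$, and the subgroup counts $\Y=(Y_i)$ of a simple random sample of size $L'$ from the other $K-L$ individuals. By Proposition 3.1 of that paper, the posterior means under the symmetric multinomial prior are
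\[
\Kh_{i,j}(\X,\Y)=X_{i,j}+\frac{Y_i}{n}+\frac{K-L-L'}{mn},\qquad
\Kh_{i,j}(\X)=X_{i,j}+\frac{K-L}{mn}.
\]
We keep these estimators fixed and vary the loss. Throughout, $\Delta$ denotes the risk of $\Kbh(\X,\Y)$ minus that of $\Kbh(\X)$.

The two estimators have the same within-subgroup contrasts $X_{i,j}-X_{i,\cdot}/n$ and differ only in their subgroup totals. We therefore mainly consider losses of the form
\begin{align}
\sum_{i=1}^m\phi(d_{i,\cdot}-K_{i,\cdot})+\Omega\big((d_{i,j}-d_{i,\cdot}/n)_{i,j},\K\big),\qquad \bd=(d_{i,j})\in\mathbb{R}^{mn}, \label{loss}
\end{align}
where $\phi$ is even and $\Omega$ is an arbitrary real function, which cancels from $\Delta$. Squared error loss has this form with $\phi(x)=x^2/n$. We also consider the cellwise loss
\begin{align}
\sum_{i=1}^m\sum_{j=1}^n|d_{i,j}-K_{i,j}|^p,\qquad p>0, \label{cell}
\end{align}
which is a special case of (\ref{loss}) when $n=1$.

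Let $\Fc$ be the class of even $C^2$ functions $\phi$ with $\phi(0)=0$ such that $g=\phi''$ is convex and not identically zero, and $g(x)/x$ is nonincreasing on $(0,\infty)$. It contains $x^2$, $|x|^3$, $(1+x^2)^{3/2}-1$, and their positive combinations. For $\phi\in\Fc$, the even convex function $g$ is nondecreasing on $[0,\infty)$, so that $g(x)/x\ge\lim_{y\to\infty}g(y)/y\ge0$ for $x>0$. A zero of $g$ in $(0,\infty)$ would then force $g\equiv0$. Hence $g$ and $\phi$ are positive away from the origin.

\section{A Moment Inequality}

\begin{prp}
\label{prp:moment}
Let $0\le k<l$ be integers and let $N=k+l$. Let $\xi_1,\dots,\xi_N$ be exchangeable $\{0,1\}$-valued random variables with mean $\theta$, and put $S_r=\xi_1+\dots+\xi_r$. Then, for every $\phi\in\Fc$,
\[
E[\phi(S_k-k\theta)]\le E[\phi(S_l-l\theta)],
\]
with equality if and only if $S_N$ is almost surely constant.
\end{prp}

In particular, the third absolute central moment of a nondegenerate hypergeometric distribution increases strictly with the sample size up to half of the population. We first prove a lemma on triangular distributions.

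\begin{lem}
\label{lem:triangle}
Let $a\in\mathbb{R}$, $c\in[a-1,a]$, $0<t<1/2$, and $s=1-t$. Let $U=(a-1)V_1+aV_2$, where $(V_1,V_2)$ is uniform on $\{v_1,v_2\ge0,\ v_1+v_2\le1\}$. Put
\[
A=U/t-c,\qquad B=U/s-c,\qquad \rho=\operatorname{ess\,sup}|A|.
\]
Then $P(|A|>x)\ge P(|B|>x)$ for all $x>0$. Furthermore, $\operatorname{ess\,sup}|B|<\rho$ and $\rho\ge1/(2t)$.
\end{lem}

\noindent
{\bf Proof.} \ \ The variable $U$ has the triangular density whose endpoints and mode are $0$, $a-1$, and $a$ in some order. Its support has length at least $1$, which gives $\rho\ge1/(2t)$. Replacing $(U,a,c)$ by $(-U,1-a,-c)$ if necessary, we may assume that $c\ge0$. The case $c=0$ is trivial, so let $0<c\le a$. Then $\rho\ge a/t-c>c$. Since $B=(t/s)A-(1-t/s)c$, we have $\operatorname{ess\,sup}|B|<\rho$.

On $\{U\le0\}$ we have $|A|\ge|B|$. On the complement,
\[
P(U>0,|A|>x)-P(U>0,|B|>x)=M(c+x)-M(c-x),
\]
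where $M(z)=P(tz<U<sz)$ for $z>0$ and $M(z)=0$ for $z\le0$. It thus suffices to show that $M(z_2)\ge M(z_1)$ whenever $0<z_1<z_2$ and $z_1+z_2\le2a$.

Let $I_r=(tz_r,sz_r)$ for $r=1,2$, and let $\nu$ be the measure on $(0,\infty)$ with density $(a-u)_+$. Then
\[
\nu(I_r)\ge\int_{tz_r}^{sz_r}(a-u)\,du=\frac{s-t}{2}\,z_r(2a-z_r),
\]
with equality for $r=1$ because $z_1<a$. Hence
\[
\nu(I_2)-\nu(I_1)\ge\frac{s-t}{2}(z_2-z_1)(2a-z_1-z_2)\ge0.
\]
On $(0,\infty)$, the density of $U$ can be written as $\omega(u)(a-u)_+$ with $\omega$ nonnegative and nondecreasing. Indeed, $\omega$ is constant if $a\le1$; otherwise it is proportional to $u/(a-u)$ up to $a-1$ and constant afterwards. Since $I_1\setminus I_2$ lies to the left of $sz_1$ and $I_2\setminus I_1$ lies to the right,
\[
M(z_2)-M(z_1)\ge\omega(sz_1)\{\nu(I_2)-\nu(I_1)\}\ge0,
\]
as required. \hfill$\Box$

\bigskip

\noindent
{\bf Proof of Proposition \ref{prp:moment}.} \ \ The case $k=0$ is clear because $\phi$ vanishes at $0$ and is positive elsewhere. Let $k\ge1$, $t=k/N$, $s=l/N$, and $g=\phi''$. We write $\phi[\cdot,\cdot]$ and $\phi[\cdot,\cdot,\cdot]$ for divided differences, extended by continuity to coincident arguments.

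\medskip
{\it Step 1: reduction to a covariance.} Put
\[
x=S_k-k\theta,\qquad z=l\theta-(S_N-S_k),
\]
so that $z-x=N\theta-S_N$. For $j=0,\dots,N$, let $Q(j)$ be the mean of $\phi[x,z]$ when $(\xi_1,\dots,\xi_N)$ is a uniformly random arrangement of $j$ ones and $N-j$ zeros, the number $\theta$ being held fixed. By exchangeability and the evenness of $\phi$,
\begin{align*}
E[\phi(S_l-l\theta)]-E[\phi(S_k-k\theta)]&=E[\phi(z)-\phi(x)]\\
&=E[(N\theta-S_N)Q(S_N)]=-\operatorname{Cov}(S_N,Q(S_N)).
\end{align*}
Both assertions will follow once we show that $Q$ is strictly decreasing.

\medskip
{\it Step 2: the increments of $Q$.} Fix $0\le j\le N-1$ and put $a=N\theta-j$. Let $(\eta_1,\dots,\eta_{N-1})$ be a uniformly random arrangement of $j$ ones and $N-1-j$ zeros, with partial sums $H_r$.

Choose one of the $N$ positions uniformly, put a zero there, and arrange $j$ ones uniformly among the other positions. This gives a uniform arrangement of $j$ ones, for which $z=x+a$. Changing the chosen zero to a one gives a uniform arrangement of $j+1$ ones.

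With probability $s$, the chosen position is among the last $l$. Then $x$ is distributed as $H_k-k\theta$, and the change replaces $z$ by $z-1$, which lowers $\phi[x,z]$ by $\phi[x,x+a-1,x+a]$.

With probability $t$, the chosen position is among the first $k$. Then $-z$ is distributed as $H_l-l\theta$, and the change replaces $x$ by $x+1$, which raises $\phi[x,z]$ by $\phi[x,x+1,z]$. By evenness, this equals $\phi[-z,-z+a-1,-z+a]$.

Let $U$ be as in Lemma \ref{lem:triangle} and independent of the $\eta_i$. The Hermite--Genocchi formula reads $\phi[y,y+a-1,y+a]=E[g(y+U)]/2$. Therefore,
\[
2\{Q(j)-Q(j+1)\}=sE[g(H_k-k\theta+U)]-tE[g(H_l-l\theta+U)].
\]
Define
\[
c=a-\frac{j}{N-1}\in[a-1,a],\qquad W_r=N\Big(\frac{H_r}{r}-\frac{j}{N-1}\Big),\qquad f_\tau(y)=\frac{g(\tau y)}{\tau}.
\]
Then $H_r-r\theta=(r/N)(W_r-c)$. With $A$, $B$, and $\rho$ as in the lemma, we obtain
\begin{align}
Q(j)-Q(j+1)=\frac{st}{2}\big\{E[f_t(W_k+A)]-E[f_s(W_l+B)]\big\}. \label{increment}
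\end{align}
The functions $f_t$ and $f_s$ are even and convex. Also, $f_t\ge f_s$ because $g(y)/y$ is nonincreasing on $(0,\infty)$.

\medskip
{\it Step 3: a symmetric variable between $W_k$ and $W_l$.} For $i=1,\dots,N-1$, let $\lambda_i=\{1+\sgn(N/2-i)\}/(N-1)$. These weights sum to $1$. Put
\[
W=N\Big(\sum_{i=1}^{N-1}\lambda_i\eta_i-\frac{j}{N-1}\Big)=\frac{N}{N-1}\Big(\sum_{i<N/2}\eta_i-\sum_{i>N/2}\eta_i\Big).
\]
Reversing the order of the $\eta_i$ shows that $W$ is symmetric about $0$. We claim that
\begin{align}
E[f_t(W_k+A)]&\ge E[f_t(W+A)]\ge E[f_t(W+B)]\nonumber\\
&\ge E[f_s(W+B)]\ge E[f_s(W_l+B)]. \label{chain}
\end{align}

Since $2k\le N-1$, the vector $(k\lambda_i)$ lies in $[0,1]^{N-1}$ and has sum $k$. It is thus a convex combination of indicator vectors of $k$-element sets. Hence $W$ is a convex combination of variables distributed as $W_k$ and independent of $A$, and convexity gives the first inequality.

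The function $G(y)=E[f_t(W+y)]$ is even and convex, and hence nondecreasing in $|y|$. The second inequality therefore follows from Lemma \ref{lem:triangle}. The third holds because $f_t\ge f_s$. Finally, $\lambda_i=0$ for $i>l$, so that $E[W\mid H_l]=W_l$, and the fourth is Jensen's inequality.

\medskip
{\it Step 4: strictness.} Let $w$ be the smallest nonnegative value taken by $W$. Dividing the ones as evenly as possible between the two halves, we see that
\begin{align}
w\le\frac{N}{N-1}\le\frac{N}{2k}\le\rho. \label{w}
\end{align}
Thus the interval $J=[w-\rho,w+\rho]$ contains $0$. There are three cases.

Suppose that $f_t$ is not affine on $J$. Then $G$ is not constant on $[-\rho,\rho]$, and so it is strictly increasing just to the left of $\rho$. There we have $P(|A|>y)>0=P(|B|>y)$. Hence the second inequality in (\ref{chain}) is strict.

Suppose that $f_t$ is constant on $J$. If $0<|y|<w+\rho$, then $g$ is a positive constant near $t|y|$. So $g(u)/u$ decreases strictly there, and $f_t(y)>f_s(y)$. Since $P(0<|W+B|<w+\rho)\ge P(W=w)>0$, the third inequality is strict.

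Suppose that $f_t$ is affine on $J$ with nonzero slope. Since $f_t$ is even, it has a corner at $0$, and $w=\rho$. By (\ref{w}), $N=2k+1$ and $w=N/(N-1)$. Moreover, $j$ is odd, because otherwise $W$ could vanish. The event $H_l=(j+1)/2$ has positive probability, and conditionally on it $W$ takes both of the values $\pm w$. As $|B|<w$, the points $\pm w+B$ lie on opposite sides of the corner. Jensen's inequality is then strict, and
\[
E[f_t(W+B)]>E[f_t(W_l+B)]\ge E[f_s(W_l+B)].
\]

In every case (\ref{increment}) is positive, so $Q$ is strictly decreasing. \hfill$\Box$

\section{Dominance}

\begin{thm}
\label{thm:dominance}
Let the loss be (\ref{loss}) with $\phi\in\Fc$.
\begin{itemize}
\item[{\rm(i)}] If $2L+L'\ge K$, then $\Kbh(\X,\Y)$ dominates $\Kbh(\X)$. More precisely, $\Delta<0$ unless $2L+L'=K$ and $K_{1,\cdot}=\dots=K_{m,\cdot}$, in which case $\Delta=0$.
\item[{\rm(ii)}] If $2L+L'<K$, then $\Delta>0$ whenever $K_{1,\cdot}=\dots=K_{m,\cdot}$.
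\end{itemize}
In particular, when $m$ divides $K$, condition (\ref{threshold}) is necessary and sufficient for dominance.
\end{thm}

\begin{thm}
\label{thm:powers}
Fix $n$ and $p>0$. In each of the following cases, there exist $m$, a multiple $K$ of $m$, sample sizes $L$ and $L'$ satisfying (\ref{threshold}), and a parameter $\K$ at which $\Delta>0$.
\begin{itemize}
\item[{\rm(i)}] The loss is (\ref{loss}) with $\phi(x)=|x|^p$, and $p\notin\{2,3\}$.
\item[{\rm(ii)}] The loss is (\ref{cell}), $n\ge2$, and $p\ne2$.
\end{itemize}
\end{thm}

Theorem 4.1 of Hamura (2022b) is the case $\phi(x)=x^2/n$ of Theorem \ref{thm:dominance}. Together, the two theorems settle the question for power losses. Under (\ref{loss}) with $\phi(x)=|x|^p$, condition (\ref{threshold}) guarantees dominance if and only if $p\in\{2,3\}$. Under (\ref{cell}), it does so if and only if $p=2$, or $p=3$ and $n=1$.

\bigskip

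\noindent
{\bf Proof of Theorem \ref{thm:dominance}.} \ \ List the population in uniformly random order. Take the last $L$ individuals as the first sample and the preceding $L'$ as the second. Let $Z_i(r)$ be the number of members of subgroup $i$ among the first $r$ individuals, and put $k=K-L-L'$ and $l=K-L$. Then
\[
K_{i,\cdot}-\Kh_{i,\cdot}(\X,\Y)=Z_i(k)-k/m,\qquad K_{i,\cdot}-\Kh_{i,\cdot}(\X)=Z_i(l)-l/m.
\]
Hence, for any even $\phi$,
\begin{align}
\Delta=R(k)-R(l),\qquad\text{where}\quad R(r)=\sum_{i=1}^mE[\phi(Z_i(r)-r/m)]. \label{R}
\end{align}
Choose $I$ uniformly from $\{1,\dots,m\}$, independently of the order, and let $\xi_u$ indicate that the $u$-th individual belongs to subgroup $I$. Whatever $\K$ is, $\xi_1,\dots,\xi_K$ are exchangeable with mean $1/m$, and their partial sums satisfy $R(r)=mE[\phi(S_r-r/m)]$.

The sum $S_K=K_{I,\cdot}$ is constant if and only if the subgroup sizes are equal. For $0<r<K$, the sum $S_r$ is never constant. Indeed, either some $Z_i(r)$ is nondegenerate, or one subgroup contains the whole population and $S_r$ takes both of the values $0$ and $r$.

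Condition (\ref{threshold}) is equivalent to $k+l\le K$. Part (i) thus follows from Proposition \ref{prp:moment} applied to $\xi_1,\dots,\xi_{k+l}$.

For part (ii), note that $S_K=K/m$ when the subgroup sizes are equal, so that $R(r)=R(K-r)$. Hence $\Delta=R(L+L')-R(L)$. This is positive by Proposition \ref{prp:moment} with the pair $(L,L+L')$, because $0<2L+L'<K$. \hfill$\Box$

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:powers}.} \ \ For part (i), we take $K=2h$, $L=h$, and $L'=1$ with $h$ large. Then (\ref{threshold}) holds, and $\Delta=R(h-1)-R(h)$ by (\ref{R}).

\medskip
{\it Part (i), $p>3$.} Let $m=K$ and $K_{i,\cdot}=1$ for all $i$. With $t=r/K=(1-\delta)/2$,
\[
R(r)/K=t(1-t)^p+(1-t)t^p=2^{-p}\Big\{1+\frac{p(p-3)}{2}\delta^2+O(\delta^4)\Big\}.
\]
Comparing $\delta=1/h$ with $\delta=0$ gives $\Delta>0$ for large $h$.

\medskip
{\it Part (i), $p<3$ and $p\ne2$.} Let $m=2$ and $K_{1,\cdot}=K_{2,\cdot}=h$. Put $T_r=2Z_1(r)-r$, so that $R(r)=2^{1-p}E|T_r|^p$. Let $\psi_r$ be the characteristic function of $T_r$, and write $q=(\cos u+\cos v)/2$. Then
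\[
\sum_{r=0}^{2h}\binom{2h}{r}\psi_r(u)e^{irv}=(1+e^{i(v+u)})^h(1+e^{i(v-u)})^h=4^he^{ihv}q^h.
\]
Put $b_h=4^h/\{4\pi\binom{2h}{h}\}$, which is of exact order $h^{1/2}$. Extracting Fourier coefficients gives
\[
\psi_{h-1}(u)-\psi_h(u)=2b_h\int_{-\pi}^{\pi}q^h\{(1+1/h)\cos v-1\}\,dv.
\]
Integration by parts shows that $h^{-1}\int_{-\pi}^{\pi} q^h\cos v\,dv=\frac12\int_{-\pi}^{\pi} q^{h-1}\sin^2v\,dv$. Therefore,
\[
\psi_{h-1}(u)-\psi_h(u)=(1-\cos u)\gamma_h(u),\qquad \gamma_h(u)=b_h\int_{-\pi}^{\pi}q^{h-1}(1-\cos v)\,dv.
\]
Expansion at $u=0$ yields $E[T_h^2]-E[T_{h-1}^2]=\gamma_h(0)$.

Let $\varepsilon=0$ if $p<2$ and $\varepsilon=1$ if $2<p<3$. By scaling,
\[
|x|^p=C_p\int_0^\infty\{1-\cos(xu)-\varepsilon x^2u^2/2\}u^{-1-p}\,du
\]
for a constant $C_p\ne0$, since the integral converges and its integrand has one sign. Thus
\begin{align}
\frac{E|T_h|^p-E|T_{h-1}|^p}{C_p}=\int_0^\infty\{(1-\cos u)\gamma_h(u)-\varepsilon\gamma_h(0)u^2/2\}u^{-1-p}\,du. \label{fourier}
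\end{align}
We show that this has the sign $(-1)^{h-1}$ for large $h$. Below, $C$ denotes constants that do not depend on $h$ or $u$.

If $\cos u\ge0$, then $|q|\le q_0(v)=\max\{1/2,\cos^2(v/2)\}$. Since $\cos^2(v/2)\le e^{-v^2/4}$ on $[-\pi,\pi]$, we have $b_h\int_{-\pi}^{\pi}q_0^{h-2}(1-\cos v)\,dv\le C/h$. This bound and the mean value theorem for $q\mapsto q^{h-1}$ give
\[
|\gamma_h(u)|\le C/h,\qquad|\gamma_h(u)-\gamma_h(0)|\le C\min\{u^2,1/h\}\qquad(\cos u\ge0).
\]
The interval $(0,\pi/2]$ therefore contributes $O(1/h)$ to (\ref{fourier}) if $p<2$. If $2<p<3$, its contribution is bounded in absolute value by
\[
C\int_0^{\pi/2}u^{1-p}\min\{u^2,1/h\}\,du=O(h^{p/2-2})=o(h^{-1/2}).
\]
On $(\pi/2,\infty)$, the term containing $\varepsilon$ contributes $O(1/h)$, and so does the other term on the set where $\cos u\ge0$. Where $\cos u<0$ we have $q\le1/2$, so the pairs $(u,v)$ with $q\ge0$ contribute $O(b_h2^{-h})$. What remains is
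\[
(-1)^{h-1}b_h\iint_D|q|^{h-1}(1-\cos u)(1-\cos v)u^{-1-p}\,du\,dv,
\]
where $D=\{u>0,\ |v|\le\pi,\ \cos u<0,\ q<0\}$. The integrand is nonnegative. On the square $[\pi-h^{-1/2},\pi]^2\subset D$ we have $|q|\ge1-1/(2h)$, so the integrand is bounded below there by a positive constant. This term is thus at least a positive multiple of $h^{-1/2}$ in absolute value, and it determines the sign of (\ref{fourier}). It follows that $\Delta>0$ for all large $h$ of one parity.

\medskip
{\it Part (ii).} Fix nonnegative integers $c_1,\dots,c_n$ with sum $\kappa\ge1$. Let $K_{i,j}=c_j$, $K=m\kappa$, $L=1$, and $L'=K-2$, so that $2L+L'=K$. Put $e_j=\kappa/n-c_j$ and $\pi_j=c_j/\kappa$, and let $Z_i$ indicate that the only unsampled individual belongs to subgroup $i$. Then $Y_i=\kappa-X_{i,\cdot}-Z_i$, and
\begin{align*}
\Kh_{i,j}(\X,\Y)-K_{i,j}&=e_j+X_{i,j}-(X_{i,\cdot}+Z_i)/n+1/(mn),\\
\Kh_{i,j}(\X)-K_{i,j}&=e_j+X_{i,j}-1/(mn).
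\end{align*}
Write $\phi(x)=|x|^p$ and set $\phi'(0)=0$. Each subgroup with $X_{i,\cdot}=Z_i=0$ contributes $2\sum_j\phi'(e_j)/(mn)+o(1/m)$ to the difference of the losses as $m\to\infty$; cells with $e_j=0$ contribute exactly zero. Hence the difference of the losses stays bounded. With probability tending to $1$, the fully classified individual and the unsampled individual belong to different subgroups. Therefore $\Delta$ converges to
\begin{align*}
\Lambda=\sum_{j=1}^n\Big[&\pi_j\{\phi(e_j+1-1/n)-\phi(e_j+1)\}\\
&+(2-\pi_j)\{\phi(e_j-1/n)-\phi(e_j)\}+\frac2n\phi'(e_j)\Big].
\end{align*}
It remains to choose the $c_j$ so that $\Lambda>0$.

If $p<2$, take $c_1=\dots=c_n=1$. Then
\[
\Lambda=(1-1/n)^p+(2n-1)n^{-p}-1>(1-1/n)^2+(2n-1)n^{-2}-1=0.
\]
If $p>2$ and $n=2$, take $(c_1,c_2)=(1,0)$. Then $\Lambda=1-2^{2-p}>0$.

If $p>2$ and $n\ge3$, take $c_1=0$ and $c_2=\dots=c_n=nb$ with $b$ a large integer. Then $e_1=(n-1)b$ and $e_2=\dots=e_n=-b$. In the Taylor expansion about the $e_j$ the first-order terms cancel, leaving
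\begin{align*}
\Lambda&=\sum_{j=1}^n\phi''(e_j)\Big(\frac1{n^2}-\frac{\pi_j}{n}\Big)+O(b^{p-3})\\
&=\frac{p(p-1)}{n^2}\{(n-1)^{p-2}-1\}b^{p-2}+O(b^{p-3}),
\end{align*}
which is positive for large $b$. \hfill$\Box$

\section{Discussion}
We have determined all the power losses of the forms (\ref{loss}) and (\ref{cell}) under which $2L+L'\ge K$ guarantees an improvement from the aggregated sample. The symmetry of the prior is what centers the indicators in the proof of Theorem \ref{thm:dominance}, and it cannot simply be dropped. For example, let $m=2$, $n=1$, $K=3$, and $L=L'=1$, and use the multinomial prior with probabilities $(1/4,3/4)$. At $\K=(1,2)$, the cubic risk of the posterior mean rises from $24/96$ to $29/96$ when $\Y$ is used.

Two further questions are not settled here. One is to find the exact condition that replaces (\ref{threshold}) for a fixed $p\notin\{2,3\}$. The other is whether the third absolute central moment of a sample sum increases up to half of the population for every real-valued finite population. Proposition \ref{prp:moment} proves this when the population takes two values.

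\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bardenet, R. and Maillard, O.-A. (2015). Concentration inequalities for sampling without replacement. {\it Bernoulli}, {\bf 21}, 1361--1385.
\item Brown, L.D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). {\it J. Amer. Statist. Assoc.}, {\bf 70}, 417--427.
\item Eaton, M.L. (1970). A note on symmetric Bernoulli random variables. {\it Ann. Math. Statist.}, {\bf 41}, 1223--1226.
\item Hamura, Y. (2021). Bayesian shrinkage estimation for stratified count data. arXiv:2112.13245.
\item Hamura, Y. (2022a). Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations. arXiv:2205.03851.
\item Hamura, Y. (2022b). Bayesian estimation for the multivariate hypergeometric distribution incorporating information from aggregated observations. arXiv:2208.10975. Published in {\it Jpn. J. Stat. Data Sci.}, doi:10.1007/s42081-023-00224-z.
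\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.}, {\bf 58}, 13--30.
\item Hwang, J.T. (1985). Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. {\it Ann. Statist.}, {\bf 13}, 295--314.
\item Marshall, A.W. and Proschan, F. (1965). An inequality for convex functions involving majorization. {\it J. Math. Anal. Appl.}, {\bf 12}, 87--90.
\item Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. {\it Ann. Statist.}, {\bf 22}, 357--368.
\item Serfling, R.J. (1974). Probability inequalities for the sum in sampling without replacement. {\it Ann. Statist.}, {\bf 2}, 39--48.
\end{list}

\end{document}
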